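\documentclass[11pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\rv}[1]{\mathsf{#1}}
\newcommand{\bv}[1]{\mathbf{#1}}
\newcommand{\X}{\rv X}\newcommand{\Y}{\rv Y}\newcommand{\Z}{\rv Z}\newcommand{\W}{\rv W}
\newcommand{\bX}{\bv X}\newcommand{\bY}{\bv Y}
\newcommand{\E}{\mathbb E}\newcommand{\F}{\mathbb F}
\newcommand{\Rcap}{R^{\mathrm{cap}}}\newcommand{\Rcut}{R^{\mathrm{cut}}}

\title{The Multiterminal Compound Gaussian Information Bottleneck: The Worst-Case Cost of Separate Relays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study the compound information bottleneck when the coordinates of a Gaussian vector $\Y$ are compressed by $K\ge2$ separate single-antenna relays. The covariance of $\Y$ is known, and the channel is only known to be jointly Gaussian with $I(\X;\Y)\ge C_0$. For all link capacities, we determine the rate that can be guaranteed for every covariance to within $\frac12\log(\pi eK/3)$ nats, and exactly as $C_0\to\infty$. Up to this gap, a rate $R\le C_0$ can be guaranteed if and only if every $j$ relays have total link capacity at least $j(j+1)R/2$. Cooperating relays need only $KR$ in total. Modulo-additive relays attain this law, whereas Gaussian test channels guarantee no positive rate.

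The converse holds for arbitrary codebooks. This lets us also bound the fraction of the cut-set bound that is always achievable in a known Gaussian relay network with arbitrarily correlated noises, up to an additive term that depends only on the size of the network. The best fraction lies between $4/(K+7)$ and $4/(K+3)$ for $K$ parallel single-antenna relays with noiseless links. It lies between $1/(K+1)$ and $4/(K+3)$ for full-duplex networks of arbitrary topology with one source and one destination.
\end{abstract}

\section{Introduction and Problem Formulation}

The information bottleneck (IB) \cite{TPB} seeks a rate-limited description $\Z$ of an observation $\Y$ that is as informative as possible about a hidden variable $\X$. Dikshtein, Weinberger and Shamai \cite{DWS} introduced its compound version (COMIB). There the marginals of $\X$ and $\Y$ are fixed, and the description must work for the worst joint law in a class. For jointly Gaussian vectors they found that a white noise test channel is optimal. They left open whether white noise remains optimal when several terminals observe $\Y$. Two scenarios lead to this question.

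The first is distributed remote source coding. Sensors sample a field and compress their readings separately. The statistics of the field can be measured beforehand, but the feature that will later be of interest is unknown.

The second is a cloud radio access network with oblivious relays \cite{SSSK,EZCS}. Each relay receives the users' signals, thermal noise and outside interference. The covariance of the received vector can be measured without the codebooks, but it does not reveal which part is signal. Moreover, one interferer may reach many relays, so the effective noises can be strongly correlated.

The multiterminal problem is not formally defined in \cite{DWS}. We use the direct extension of its vector Gaussian setting. Let $K\ge2$, $\X\sim\mathcal N(0,I_K)$ and $\Y\sim\mathcal N(0,\Sigma)$ with $\Sigma\succ0$. The two classes are as follows.
\begin{itemize}
\item \emph{Channels.} For $C_0>0$, the class $\mathcal P(\Sigma,C_0)$ consists of the jointly Gaussian laws with these marginals and $C_0\le I(\X;\Y)<\infty$. We write $(\bX,\bY)$ for $n$ independent copies of $(\X,\Y)$.
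\item \emph{Relays.} Relay $k$ sees only the $k$th coordinate sequence $\bY_k\in\mathbb R^n$, together with common randomness $\Omega$ that is independent of $(\bX,\bY)$ and known to the destination. For $C=(C_1,\dots,C_K)$, the class $\mathcal D(C)$ consists of all blocklengths $n$ and all independently acting test channels $P_{\Z_k|\bY_k,\Omega}$ with $I(\bY_k;\Z_k|\Omega)\le nC_k$. It contains all encoders with at most $e^{nC_k}$ indices, and hence all binning and lattice schemes.
\end{itemize}
With $\Z=(\Z_1,\dots,\Z_K)$, the multiterminal COMIB function and its guaranteed value are
\begin{equation}\label{eq:def}
R(\Sigma,C_0,C)=\sup_{\mathcal D(C)}\ \inf_{\mathcal P(\Sigma,C_0)}\frac1nI(\bX;\Z|\Omega),
\qquad
R^*(C_0,C)=\inf_{\Sigma\succ0}R(\Sigma,C_0,C).
\end{equation}
The relays may depend on $\Sigma$. Thus $R^*$ is the rate that can be promised from $C_0$ and the link capacities alone.

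If the relays cooperate, they can whiten $\Y$, and $\Sigma$ plays no role. Separate relays cannot do this. Suppose that $\Y_2=\Y_1+\delta\W$ with $\delta$ very small. If $\X$ is carried by $\Y_1$, the leading digits of one observation suffice. If $\X$ is carried by $\W$, the destination needs the digits at scale $\delta$ from both relays. This suggests that two dimensions cost three descriptions.

In this work we prove that, in the worst case, $K$ dimensions cost $1+2+\dots+K$ descriptions, and that no block code does better. This determines $R^*$ within a gap that depends only on $K$. We also show that Gaussian test channels have guaranteed value zero, so in the formulation \eqref{eq:def} the question of \cite{DWS} has a negative answer. We then turn to known channels and unrestricted relays. Up to additive terms, we show that noise correlation can make the cut-set bound exceed capacity by a factor of order $K$, and by no larger order.

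\subsection{Related work}

The Gaussian IB with one encoder was solved in \cite{CGTW}; see \cite{SW} for a version with several tasks. When the relay observations are independent given the inputs, Estella Aguerri, Zaidi, Caire and Shamai \cite{EZCS} found the oblivious capacity region. In that case Gaussian test channels are optimal for Gaussian codebooks. Without conditional independence their inner and outer bounds differ in general.

Our direct parts use known building blocks. Forwarding a sum through a common linear code is due to K\"orner and Marton \cite{KM}. Krithivasan and Pradhan \cite{KP} extended it to a linear function of Gaussian sources, and Wagner \cite{Wag} proved a constant-gap converse for one function and two encoders. Integer-forcing source coding \cite{OE} recovers several combinations. Modulo relaying against common interference appears in Sanderovich, Peleg and Shamai \cite{SPS}, and recently in Guo, Draper and Yu \cite{GDY}. Our scheme for general networks uses compute-and-forward \cite{NG}, with the application of Minkowski's theorem due to Ordentlich, Erez and Nazer \cite{OEN}.

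With independent noises, the capacity of a Gaussian relay network is within an additive gap of the cut-set bound, and the gap depends only on the number of antennas \cite{ADT,LKEC}. Zhou and Yu extended this to one relay with correlated noises \cite{ZY1}. They also showed that noisy network coding with Gaussian quantization can have an unbounded gap in a four-node chain with correlated noises \cite{ZY2}. We are not aware of earlier bounds on the fraction of the cut-set bound that survives arbitrary noise correlation.

The main new step is the converse in Lemmas~\ref{lem:main} and~\ref{lem:cov}. It uses an auxiliary Gaussian noise, a device that goes back to Ozarow \cite{Oz}. The extremal network is a real-valued relative of Shamir's threshold scheme \cite{Sh}.

\subsection{Notations and Preliminaries}

Random variables and vectors are sans-serif, and length-$n$ sequences are bold. All signals are real and logarithms are natural. We write $[K]=\{1,\dots,K\}$, $[i:j]=\{i,\dots,j\}$, $[x]^+=\max\{x,0\}$ and $C(T)=\sum_{k\in T}C_k$. The subscripts $T$, ${<}k$ and ${>}m$ select coordinates. Define
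\[
\varphi(a,r)=-\tfrac12\log\bigl(1-(1-e^{-2a})(1-e^{-2r})\bigr),\qquad
\gamma_K=\tfrac12\log\frac{\pi eK}{6},\qquad \gamma_K'=\gamma_K+\tfrac12\log2 .
\]
We have $e^{-2\varphi(a,r)}=e^{-2r}+(1-e^{-2r})e^{-2a}$. Hence $\varphi(\cdot,r)$ is nondecreasing, concave and zero at the origin, and so it is subadditive. Also
\begin{equation}\label{eq:phi}
\min\{a,r\}-\tfrac12\log2\le\varphi(a,r)\le\min\{a,r\}.
\end{equation}

We use two standard facts. An integer-valued $\rv M$ satisfies \cite{CT}
\begin{equation}\label{eq:int}
H(\rv M)\le\tfrac12\log\bigl(2\pi e(\E\rv M^2+\tfrac1{12})\bigr).
\end{equation}
A \emph{dithered quantizer} of step $\delta$ maps $y$ to the integer $\rv Q$ nearest to $(y+\rv D)/\delta$, where $\rv D$ is independent and uniform on $[-\delta/2,\delta/2)$. Its error $\delta\rv Q-\rv D-y$ is uniform on that interval for every $y$ \cite{Zam}. The next lemma is also standard.

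\begin{lemma}\label{lem:std}
(i) Let $\bv U$ and $\bv G$ be standard Gaussian in $\mathbb R^n$, with $\bv G$ independent of $(\bv U,\Z)$. If $I(\bv U;\Z)\le nr$ and $0\le\theta<1$, then
\[
I(\theta\bv U+\sqrt{1-\theta^2}\,\bv G;\Z)\le-\tfrac n2\log\bigl(1-\theta^2(1-e^{-2r})\bigr).
\]
(ii) Let $(\X,\W)$ be jointly Gaussian, with $\W$ of identity covariance. Let $\rv V$ be independent of them, with covariance $(e^{2r}-1)^{-1}I$. Then $I(\X;\W+\rv V)\ge\varphi(I(\X;\W),r)$.
\end{lemma}
\begin{IEEEproof}
Part (i) is the conditional entropy power inequality \cite[Ch.~2]{EK}. For (ii), bounding $h(\X|\W+\rv V)$ through the linear estimation error shows that Gaussian $\rv V$ is the worst case. In that case the information is $\sum_i\varphi(c_i,r)$, where the $c_i$ are the informations of the canonical pairs of $(\X,\W)$. They sum to $I(\X;\W)$, and subadditivity applies.
\end{IEEEproof}

\section{Results -- An Overview}

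\subsection{Cooperating Relays}

We start with the benchmark. Let $\bar C=C([K])/K$.

\begin{proposition}\label{prop:coop}
If one encoder of rate $K\bar C$ sees all of $\bY$, the COMIB value is $\varphi(C_0,\bar C)$ for every $\Sigma$. Hence $R(\Sigma,C_0,C)\le\varphi(C_0,\bar C)$. Equality holds when $\Sigma$ is diagonal and the $C_k$ are equal.
\end{proposition}

The proof is in the Appendix.

\begin{remark}
Theorem 2 of \cite{DWS} states the larger value $K\varphi(C_0/K,\bar C)$, attained by a white channel. The stationary point used in that proof maximizes the concave function $\sum_i\varphi(c_i,\bar C)$ under $\sum_ic_i=C_0$. The minimum is at a channel of rank one, which gives the value above. The conclusion of \cite{DWS} that the white \emph{test} channel is optimal is unaffected.
\end{remark}

\subsection{Gaussian Test Channels}

Let $\Z_k=\sqrt{s_k}\,\Y_k+\rv G_k$, where the $\rv G_k$ are independent standard Gaussians and the gains $s_k\ge0$ may be time-shared through $\Omega$. Even with binning and joint decoding, the compress-and-forward rate of \cite[Thm.~2]{EZCS} is at most
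\begin{equation}\label{eq:cf}
\min\bigl\{I(\X;\Z|\Omega),\ C([K])-I(\Y;\Z|\X,\Omega)\bigr\}.
\end{equation}
Let $R^{\mathrm G}(\Sigma,C_0,C)$ be the supremum over the gains of the infimum of \eqref{eq:cf} over $\mathcal P(\Sigma,C_0)$.

\begin{proposition}\label{prop:gauss}
For $K\ge2$ and all finite $C_0,C_1,\dots,C_K$, we have $\inf_{\Sigma}R^{\mathrm G}(\Sigma,C_0,C)=0$.
\end{proposition}

The mechanism is that of \cite{KP,SPS}. The proof is in the Appendix.

\subsection{Separate Relays}

Define
\begin{equation}\label{eq:b}
b=\min_{\emptyset\ne T\subseteq[K]}\frac{2\,C(T)}{|T|(|T|+1)}.
\end{equation}

\begin{theorem}\label{thm:comib}
For all $K$, $C_0$ and $C$,
\begin{equation}\label{eq:comib}
\varphi\bigl(C_0,[b-\gamma_K]^+\bigr)\le R^*(C_0,C)\le\varphi(C_0,b).
\end{equation}
In particular, $\min\{C_0,b\}-\gamma_K'\le R^*(C_0,C)\le\min\{C_0,b\}$. Moreover,
\[
\lim_{C_0\to\infty}R^*(C_0,C)=b .
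\]
The lower bounds are achieved by encoders with at most $e^{nC_k}$ indices.
\end{theorem}

The proof appears in Section~\ref{sec:pf1}.

For equal links $b=2\bar C/(K+1)$. By Proposition~\ref{prop:coop}, separating the relays therefore divides the useful link rate by $(K+1)/2$ in the worst case, up to the term $\gamma_K$. The upper bound does not come from a lack of coordination, since the relays share unlimited randomness and know $\Sigma$ exactly.

\subsection{Known Channels with Correlated Noises}

Now let the channel be known to everyone. A source with $d$ antennas and unit total average power sends $\X$. Relay $k$ observes the $k$th coordinate of $\Y=H\X+\rv N$, where $\rv N\sim\mathcal N(0,\Gamma)$ is memoryless and $\Gamma\succ0$ is arbitrary. It has a noiseless link of capacity $C_k$ to the destination. The codebook is arbitrary and the relays may know it. Let $\Rcap$ be the capacity. The cut-set bound is
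\begin{equation}\label{eq:cut}
\Rcut=\max_{\Theta\succeq0,\ \operatorname{tr}\Theta\le1}\ \min_{T\subseteq[K]}\bigl\{g(T)+C(T^c)\bigr\},
\qquad g(T)=\tfrac12\log\det\bigl(I+\Gamma_T^{-1}H_T\Theta H_T^\top\bigr),
\end{equation}
with $g(\emptyset)=0$.

\begin{theorem}\label{thm:par}
(a) Every such network satisfies
\[
\Rcap\ge\frac{4}{K+7}\,\Rcut-\min\{d,K\}\,\gamma_K' .
\]
(b) For every $K\ge2$ and $\varepsilon>0$, there are such networks with $d=1$, equal links and arbitrarily large $\Rcut$ for which
\[
\Rcap\le\frac4{K+3}\,\Rcut+\varepsilon .
\]
\end{theorem}

The proof is given in Section~\ref{sec:pf2}. Thus the worst ratio $\Rcut/\Rcap$ at high rates is $K/4+O(1)$, whereas it is $1$ for independent noises. Part (a) uses only Gaussian codebooks and oblivious relays.

\section{Relay Networks of Arbitrary Topology}

One might expect the loss in Theorem~\ref{thm:par} to multiply from hop to hop. It does not.

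Consider one source, one destination and $K$ full-duplex relays, each node with any number of antennas. The source and each relay have at least one transmit antenna. There are $A$ transmit antennas in all, each with unit average power. The vector of all received signals is $\Y=H\X+\rv N$, where $H$ is arbitrary and $\rv N$ is memoryless Gaussian with arbitrary covariance $\Gamma\succ0$. All nodes know $H$ and $\Gamma$, and each relay's input depends on its past observations. A \emph{cut} is a set $T$ of nodes that contains the destination but not the source, and
\[
\Rcut=\sup_{P_\X}\ \min_{\text{cuts }T}I(\X_{T^c};\Y_T|\X_T),
\]
where the supremum is over laws that meet the power constraints.

\begin{theorem}\label{thm:net}
Every such network satisfies
\[
\frac{\Rcut}{K+1}-2A\log(4A)\le\Rcap\le\Rcut .
\]
For every $K\ge2$ and $\varepsilon>0$, there are such networks with $A=K+1$, a $K$-antenna destination and arbitrarily large $\Rcut$ for which $\Rcap\le4\Rcut/(K+3)+\varepsilon$.
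\end{theorem}

This is a counterpart of the approximation theorem of \cite{ADT} for correlated noises. Its multiplicative factor is within a factor of four of the best possible. The proof is postponed to Section~\ref{sec:pf3}.

\section{Proofs}

\subsection{An Information Inequality for Separate Relays}

We first compare two kinds of side information. An accurate estimate of a sequence tells almost as much about any description of it as does a variable that leaves a much larger Gaussian uncertainty.

\begin{lemma}\label{lem:comp}
Let $\bv S\in\mathbb R^n$ have a finite second moment, let $(\rv U,\rv V)\to\bv S\to\Z$ be a Markov chain, and let $u,v>0$. Suppose that $\E\|\bv S-\psi(\rv U)\|^2\le nu$ for some function $\psi$. Suppose also that, given $\rv V$, the vector $\bv S$ is Gaussian with covariance $vI$. Then
\[
I(\rv V;\Z)\le I(\rv U;\Z)+n\log\bigl(1+\sqrt{u/v}\bigr).
\]
\end{lemma}
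\begin{IEEEproof}
Let $\bv S'=\bv S+\bv G$, where $\bv G\sim\mathcal N(0,sI)$ is independent of everything else and $s=\sqrt{uv}$. By the chain rule and the Markov chain $(\rv U,\rv V,\bv S')\to\bv S\to\Z$,
\begin{align*}
I(\rv V;\Z)&\le I(\bv S';\Z)+I(\rv V;\Z|\bv S')\\
&\le I(\rv U;\Z)+I(\bv S';\Z|\rv U)+I(\rv V;\Z|\bv S')\\
&\le I(\rv U;\Z)+I(\bv S';\bv S|\rv U)+I(\rv V;\bv S|\bv S').
\end{align*}
The second term is at most $h(\bv S'-\psi(\rv U))-h(\bv G)\le\frac n2\log(1+u/s)$. The third term equals
\[
I(\rv V;\bv S)-I(\rv V;\bv S')=h(\bv S)-h(\bv S')+\tfrac n2\log(1+s/v)\le\tfrac n2\log(1+s/v).
\]
Finally, $u/s=s/v=\sqrt{u/v}$.
\end{IEEEproof}

For $\Gamma\succ0$, let $\sigma(k|T)$ be the conditional standard deviation of coordinate $k$ given the coordinates in $T$, under $\mathcal N(0,\Gamma)$. Define
\begin{equation}\label{eq:kappa}
\kappa(\Gamma)=\max_{1\le k<m\le K}\frac{\sigma(k\,|\,[m:K])}{\sigma(k\,|\,[1:k-1]\cup[m+1:K])},
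\end{equation}
with $\kappa=0$ for a single relay. Multiplying $\Gamma$ by a constant does not change $\kappa$.

\begin{lemma}\label{lem:main}
Let $\bY=H\bX+\bv N$, where $\bv N$ is i.i.d.\ $\mathcal N(0,\Gamma)$ and $\bX$ is any sequence independent of $\bv N$. Suppose that the second-moment matrix of the received vector, averaged over time, is at most $\beta\Gamma$. Let the $\Z_k$ be produced from the $\bY_k$ by independently acting channels, with $I(\bY;\Z)<\infty$. Then
\begin{equation}\label{eq:main}
\sum_{m=1}^KI(\bX;\Z|\bY_{>m})\le I(\bY;\Z)+n\binom K2\log\bigl(1+\kappa(\Gamma)\sqrt\beta\bigr).
\end{equation}
\end{lemma}

Data processing bounds each term on the left by $I(\bY;\Z)$. The lemma says that, for small $\kappa$, nearly the same bound holds for their sum.

\begin{IEEEproof}
For $k\le m$ put
\[
a_{k,m}=I(\bY_k;\Z_k|\bY_{>m}),\qquad d_{k,m}=I(\bY_k;\Z_k|\bX,\bY_{<k},\bY_{>m}).
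\]
Since $\bX\to\bY\to\Z$,
\begin{equation}\label{eq:split}
I(\bX;\Z|\bY_{>m})=I(\bY;\Z|\bY_{>m})-I(\bY;\Z|\bX,\bY_{>m}).
\end{equation}
Expand the first term along $\Z_1,\dots,\Z_K$ and use that the relays act separately. Expand the second along $\bY_1,\dots,\bY_m$. This gives
\begin{align}
I(\bY;\Z|\bY_{>m})&\le\sum_{k=1}^KI(\bY,\Z_{<k};\Z_k|\bY_{>m})=\sum_{k\le m}a_{k,m},\label{eq:up}\\
I(\bY;\Z|\bX,\bY_{>m})&=\sum_{k\le m}I(\bY_k;\Z|\bX,\bY_{<k},\bY_{>m})\ge\sum_{k\le m}d_{k,m}.\label{eq:low}
\end{align}
Sum \eqref{eq:split} over $m$. Use \eqref{eq:up} for $m<K$ only, use \eqref{eq:low} for all $m$, and drop the terms $d_{m,m}\ge0$. We obtain
\[
\sum_{m=1}^KI(\bX;\Z|\bY_{>m})\le I(\bY;\Z)+\sum_{1\le k<m\le K}(a_{k,m-1}-d_{k,m}).
\]

Fix $k<m$, and set $\rv U=\bY_{[m:K]}$ and $\rv V=(\bX,\bY_{<k},\bY_{>m})$. Then $(\rv U,\rv V)\to\bY_k\to\Z_k$, and therefore
\[
a_{k,m-1}-d_{k,m}=I(\rv V;\Z_k)-I(\rv U;\Z_k).
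\]
Estimate $\bY_k$ from $\rv U$ with the linear predictor that is optimal under $\mathcal N(0,\Gamma)$. By the second-moment assumption, its mean squared error per letter is at most $u=\beta\sigma^2(k|[m:K])$.

Knowing $\rv V$ is equivalent to knowing $(\bX,\bv N_{<k},\bv N_{>m})$. Given $\rv V$, the sequence $\bY_k$ is thus Gaussian with covariance $vI$, where $v=\sigma^2(k|[1:k-1]\cup[m+1:K])$. Lemma~\ref{lem:comp} now bounds each of the $\binom K2$ differences by $n\log(1+\kappa\sqrt\beta)$.
\end{IEEEproof}

\subsection{An Extremal Covariance}

For $\kappa$ to be small, relay $m$ must help to predict relay $k$ far more than relays $1,\dots,k-1$ do together. This happens when a smooth Gaussian field is sampled at rapidly clustering points. For $0<\tau<1$ let
\begin{equation}\label{eq:cov}
t_k=\tau^{2^{k-1}},\qquad \Gamma^{(\tau)}_{kl}=\frac1{1-t_kt_l}.
\end{equation}
This is the covariance of a power series with i.i.d.\ standard Gaussian coefficients, evaluated at $t_1,\dots,t_K$.

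\begin{lemma}\label{lem:cov}
The matrix $\Gamma^{(\tau)}$ is positive definite, and the following hold as $\tau\to0$.

(i) $\kappa(\Gamma^{(\tau)})\to0$.

(ii) Fix real numbers $\xi_0,\dots,\xi_{K-1}$, and let $H$ be the column vector with $H_k=\sum_i\xi_it_k^i$. Then $H_T^\top(\Gamma^{(\tau)}_T)^{-1}H_T\to\sum_{i<|T|}\xi_i^2$ for every nonempty $T$.
\end{lemma}
\begin{IEEEproof}
Cauchy's determinant formula gives
\[
\det\Gamma^{(\tau)}_T=\frac{\prod_{k<l\in T}(t_k-t_l)^2}{\prod_{k,l\in T}(1-t_kt_l)}>0 .
\]
A conditional variance is a ratio of two such determinants. So, for $k\notin T$,
\[
\sigma(k|T)=\frac1{\sqrt{1-t_k^2}}\prod_{l\in T}\frac{|t_k-t_l|}{1-t_kt_l}=(1+o(1))\prod_{l\in T}t_{\min\{k,l\}}.
\]
Each ratio in \eqref{eq:kappa} is therefore asymptotic to
\[
\frac{t_k^{K-m+1}}{t_1\cdots t_{k-1}\,t_k^{K-m}}=\frac{t_k}{t_1\cdots t_{k-1}}=\tau .
\]
This proves (i).

For (ii), let $v(t)=(1,t,t^2,\dots)\in\ell^2$ and $\xi=(\xi_0,\dots,\xi_{K-1},0,\dots)$. Then $\Gamma^{(\tau)}$ is the Gram matrix of the $v(t_k)$, and $H_k=\langle\xi,v(t_k)\rangle$. The quantity in (ii) is the squared norm of the projection of $\xi$ on the span of $\{v(t_k):k\in T\}$. The Newton divided differences of $v$ at these nodes, of orders $0,\dots,|T|-1$, form a basis of this span. Since $v$ is analytic near $0$, they converge in $\ell^2$ to the first $|T|$ Taylor coefficients of $v$. These are the first $|T|$ unit vectors.
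\end{IEEEproof}

\subsection{Forwarding a Linear Form}

The next lemma is a scalar-quantizer version of the schemes of \cite{KM,KP}. Its rate does not depend on the size of the coefficients.

\begin{lemma}\label{lem:form}
Let $\W=\sum_{k\in T}w_k\Y_k$ have unit variance, and let $r>0$. Suppose that each relay in $T$ may send an index at a rate larger than $r+\gamma_K$. Then there are encoders with common randomness and a sequence $\hat{\bv W}=\bv W+\bv V$, discrete given $\Omega$, such that
\[
H(\hat{\bv W}|\Z_T,\Omega)=o(n).
\]
Here $\bv V$ is i.i.d., independent of $(\bX,\bY)$, with mean zero and variance $q=(e^{2r}-1)^{-1}$. The encoders and the $o(n)$ term depend on the law of $(\X,\Y)$ only through that of $\Y$.
\end{lemma}
\begin{IEEEproof}
Relay $k$ applies a dithered quantizer of step $\delta=\sqrt{12q/|T|}$ to $w_k\Y_k$ and obtains $\rv Q_k$. All dithers are independent. Put $\rv M=\sum_k\rv Q_k$ and $\hat\W=\delta\rv M-\sum_k\rv D_k$. Then $\rv V=\hat\W-\W$ has the stated properties.

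Given all dithers but one, $\hat\W$ determines $\rv M$ and the remaining dither. Its conditional differential entropy is $H(\rv M|\rv D)+\log\delta$. Hence
\[
H(\rv M|\rv D)\le h(\hat\W)-\log\delta\le\tfrac12\log\frac{2\pi e(1+q)|T|}{12q}\le r+\gamma_K .
\]

Fix a small $\eta>0$. Given the dithers, list all integer sequences whose entries have modulus at most $n$ and whose conditional probability is at least $e^{-n(r+\gamma_K+\eta)}$. The list has at most $e^{n(r+\gamma_K+\eta)}$ members. By the law of large numbers and Chebyshev's inequality, it contains $\bv M$ with probability tending to one.

Take a prime $p$ between $e^{n(r+\gamma_K+2\eta)}$ and twice that number, and a common uniform vector $\bv A\in\F_p^n$. Relay $k$ sends $\langle\bv A,\bv Q_k\rangle\bmod p$. The destination adds these symbols and obtains $\langle\bv A,\bv M\rangle\bmod p$. For large $n$ the members of the list are distinct modulo $p$, so each wrong member matches with probability $1/p$. Thus $\bv M$ is decoded with error probability $P_e\to0$. Applying \eqref{eq:int} conditionally on an error,
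\[
H(\bv M|\Z_T,\Omega)\le\log2+\frac{nP_e}2\log\Bigl(2\pi e\Bigl(\frac{\E\rv M^2}{P_e}+\frac1{12}\Bigr)\Bigr)=o(n).
\]
Given $\Omega$, the sequence $\hat{\bv W}$ is a function of $\bv M$.
\end{IEEEproof}

Suppose that a fixed number of forms are forwarded in this way, with independent dithers, and let $\hat\W$ collect them. Since $\Omega$ is independent of $\bX$,
\begin{equation}\label{eq:forms}
I(\bX;\Z|\Omega)\ge I(\bX;\hat{\bv W}|\Omega)-o(n)\ge nI(\X;\hat\W)-o(n).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:comib}}\label{sec:pf1}

We begin with the lower bound. We may assume $b>\gamma_K$. Fix $\Sigma$ and $0<r<b-\gamma_K$.

Order the relays in any way and apply the Gram--Schmidt procedure to their observations. This gives a white vector $\W$, equivalent to $\Y$, whose $j$th entry involves only the first $j$ relays. Forward all $K$ entries by Lemma~\ref{lem:form}. By \eqref{eq:forms} and Lemma~\ref{lem:std}(ii), the information per letter is at least $\varphi(C_0,r)-o(1)$, uniformly over $\mathcal P(\Sigma,C_0)$. The relay in position $i$ takes part in $K-i+1$ forms. So the link rates $b\pi$ suffice, where $\pi$ is any permutation of the vector $(1,\dots,K)$.

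By time-sharing, it remains to show that $C$ dominates a convex combination of the vectors $b\pi$. If it does not, there is a separating vector $x\ge0$ with $\langle x,C\rangle<b\min_\pi\langle x,\pi\rangle$. Relabel so that $x_1\ge\dots\ge x_K$, and put $x_{K+1}=0$. By \eqref{eq:b},
\[
\langle x,C\rangle=\sum_j(x_j-x_{j+1})C([j])\ge b\sum_j(x_j-x_{j+1})\frac{j(j+1)}2=b\sum_kkx_k,
\]
which is a contradiction. Letting $r\uparrow b-\gamma_K$ proves the lower bound in \eqref{eq:comib}.

We turn to the upper bound. Let $T$ attain the minimum in \eqref{eq:b}. Give the relays outside $T$ observations that are independent of $(\X,\Y_T)$. Given $\Omega$, their outputs are then independent of $(\bX,\Z_T)$ and can be ignored. So we may assume $T=[K]$, that is, $C([K])=\binom{K+1}2b$.

Take $\Sigma=\Gamma^{(\tau)}$ and any relay code in $\mathcal D(C)$. Let $\W_m$ be the normalized error in predicting $\Y_m$ from $\Y_{>m}$. Then $\W$ is white, $\Y=B\W$ for a matrix $B$, and $\Y_{>m}$ is equivalent to $\W_{>m}$. Put $\rho_0=\sqrt{1-e^{-2C_0}}$, fix $\rho\in(\rho_0,1)$, and introduce
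\[
\X'=\rho\W+\sqrt{1-\rho^2}\,\rv G,
\]
where $\rv G$ is independent and white Gaussian. Then $\Y=\rho B\X'+\rv N$, with $\rv N\sim\mathcal N(0,(1-\rho^2)\Sigma)$ independent of $\X'$. So Lemma~\ref{lem:main} applies with $\beta=(1-\rho^2)^{-1}$, for almost every value of $\Omega$.

The variables $\bX'_1,\dots,\bX'_m$, $\bY_{>m}$ and $\Omega$ are independent. Hence
\[
I(\bX';\Z|\bY_{>m},\Omega)\ge I(\bX'_{[m]};\Z|\Omega)\ge\sum_{i\le m}I(\bX'_i;\Z|\Omega).
\]
Sum over $m$, average \eqref{eq:main} over $\Omega$, and use $I(\bY;\Z|\Omega)\le nC([K])$. With $\epsilon=\log(1+\kappa(\Gamma^{(\tau)})\sqrt\beta)$ we obtain
\[
\sum_{i=1}^K(K-i+1)\,I(\bX'_i;\Z|\Omega)\le n\binom{K+1}2(b+\epsilon).
\]
The weights sum to $\binom{K+1}2$. Therefore $I(\bX'_i;\Z|\Omega)\le n(b+\epsilon)$ for some $i$.

Let $\theta=\rho_0/\rho$ and $\X_1=\theta\X'_i+\sqrt{1-\theta^2}\,\rv G'$. Here $\rv G'$ and the other coordinates of $\X$ are standard Gaussians independent of everything else. Then $I(\X;\Y)=C_0$, so this channel belongs to the class. Lemma~\ref{lem:std}(i), applied to $(\Z,\Omega)$, gives
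\[
R(\Gamma^{(\tau)},C_0,C)\le-\tfrac12\log\bigl(1-\theta^2(1-e^{-2(b+\epsilon)})\bigr).
\]
Let $\tau\to0$, so that $\epsilon\to0$ by Lemma~\ref{lem:cov}(i). Then let $\rho\to1$. This proves \eqref{eq:comib}, and \eqref{eq:phi} gives the additive form.

For the limit, the relays can spend their whole budget on a small fraction $\lambda$ of the letters. This gives $R^*\ge\lambda\varphi(C_0,[b/\lambda-\gamma_K]^+)$, which tends to $[b-\lambda\gamma_K]^+$ as $C_0\to\infty$. Since $\lambda>0$ is arbitrary and $R^*\le b$, the limit is $b$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:par}}\label{sec:pf2}

\emph{Part (a).} Fix a maximizing $\Theta$ in \eqref{eq:cut} and let $\X\sim\mathcal N(0,\Theta)$. Put $R=4\Rcut/(K+7)$, which we may assume is positive. Call $T$ \emph{good} if $g(T)\ge R$. The set $[K]$ is good.

A good set can deliver $R-\min\{d,K\}\gamma_K'$ nats per letter when each of its relays has rate $R$. Indeed, $(\X,\Y_T)$ has at most $\min\{d,K\}$ independent canonical pairs, whose informations $c_i$ sum to $g(T)$. Give rate $r_i=c_iR/g(T)\le c_i$ to the $i$th canonical form of $\Y_T$, and forward it if $r_i>\gamma_K$. By \eqref{eq:forms}, Lemma~\ref{lem:std}(ii) and \eqref{eq:phi}, the information per letter can be made arbitrarily close to, or larger than,
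\[
\sum_i\varphi(c_i,[r_i-\gamma_K]^+)\ge\sum_i(r_i-\gamma_K')\ge R-\min\{d,K\}\gamma_K'.
\]

We claim that there is a random good set $\rv T$ with $R\Pr(k\in\rv T)\le C_k$ for all $k$. Given the claim, we time-share according to $\rv T$, fix a value of $\Omega$ that is at least as good as the average, and apply the channel coding theorem to $\bX\to\Z$. This proves (a).

Suppose that the claim fails. By separation there is $x\ge0$ with $\langle x,C\rangle<R$ and $x(T)\ge1$ for all good $T$. After increasing $x$ slightly, all $x_k$ are positive. Relabel so that $C_k/x_k$ is nonincreasing, and let $j$ be the first index with $x([j])\ge1$. Then $[j-1]$ is not good.

Put $y_k=\sqrt{x_kC_k}$. For $k\le l$ we have $x_kC_l\le x_lC_k$, and so $x_kC_l\le y_ky_l$. Therefore
\[
C([j:K])\le x([j])\,C([j:K])\le\Bigl(\sum_{k\le j}y_k\Bigr)\Bigl(\sum_{l\ge j}y_l\Bigr)
\le\frac14\Bigl(2y_j+\sum_{k\ne j}y_k\Bigr)^2\le\frac{K+3}4\langle x,C\rangle,
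\]
where the last step is the Cauchy--Schwarz inequality. It follows that
\[
\Rcut\le g([j-1])+C([j:K])<R+\frac{K+3}4R=\Rcut,
\]
a contradiction.

\emph{Part (b).} Let every link have capacity $c>0$. Put $j=\lfloor K/2\rfloor+1$, so that $2\le j\le K$, and let $g_i=[i-K+j]^+c$ for $0\le i\le K$. Take $\Gamma=\Gamma^{(\tau)}$, and take $H$ from Lemma~\ref{lem:cov}(ii) with $\xi_i^2=e^{2g_{i+1}}-e^{2g_i}$. Here $\Theta=1$. As $\tau\to0$,
\[
g(T)=\tfrac12\log(1+H_T^\top\Gamma_T^{-1}H_T)\to g_{|T|},
\qquad \Rcut\to\min_i\{g_i+(K-i)c\}=jc .
\]

Consider any sequence of codes of rate $R$ with vanishing error probability. The averaged second-moment matrix of the received vector is at most $HH^\top+\Gamma\preceq\beta\Gamma$, where $\beta=1+H^\top\Gamma^{-1}H$. This $\beta$ stays bounded as $\tau\to0$. The channel $\X\to\Y_T$ has capacity $g(T)$, so Fano's inequality gives
\[
I(\bX;\Z|\bY_{>m})\ge I(\bX;\Z)-I(\bX;\bY_{>m})\ge nR-n\,g([m+1:K])-o(n).
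\]
Insert this into \eqref{eq:main} for $m=j-1,\dots,K$, drop the other terms, and let $n\to\infty$. Since $I(\bY;\Z)\le nKc$,
\[
(K-j+2)\Rcap\le Kc+\sum_{m=j-1}^Kg([m+1:K])+\binom K2\log(1+\kappa\sqrt\beta).
\]
We have $g([m+1:K])\to[j-m]^+c$, so the right side tends to $(K+1)c$ as $\tau\to0$. Also $j(K-j+2)\ge(K+1)(K+3)/4$. Hence
\begin{equation}\label{eq:limsup}
\limsup_{\tau\to0}\Rcap\le\frac{(K+1)c}{K-j+2}\le\frac{4jc}{K+3}.
\end{equation}
Choose $c$ large and then $\tau$ small. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:net}}\label{sec:pf3}

The inequality $\Rcap\le\Rcut$ is the cut-set bound \cite[Ch.~18]{EK}.

For the example, take the network of Theorem~\ref{thm:par}(b). Replace link $k$ by a Gaussian channel of capacity $c$, with independent noise, from relay $k$ to antenna $k$ of the destination. Let $\Z_k$ be the sequence received there. Lemma~\ref{lem:main} allows such random outputs and $I(\bY;\Z)\le nKc$ still holds, so \eqref{eq:limsup} is unchanged. Independent Gaussian inputs show that the new cut-set bound is at least \eqref{eq:cut}.

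It remains to prove the lower bound. We use common randomness, which is removed at the end, and a large prime $p$. For a set $T$ that contains the destination, a \emph{$T$-sum of size $\ell\log p$} is the following ideal operation. Every node of $T$ submits a vector in $\F_p^\ell$, and the destination learns their sum. It is free when $T$ is the destination alone. The next lemma uses the channel to turn a $T$-sum into sums over larger sets. Put
\[
R'=\Rcut-A\log(7A),\qquad c=A\log(14A^{3/2}).
\]

\begin{lemma}\label{lem:step}
Let $T$ be a cut with $a$ transmit antennas outside it, and let $p$ be a sufficiently large prime. There are $r_1,\dots,r_a\ge0$ with sum $r\ge R'$ such that the following holds for every $\eta\in(0,1)$.

Suppose that the owner of antenna $i$ holds $m_i$ and each node $l\in T$ holds $m_{l,i}$, all in $\F_p^{\ell_i}$, where $\ell_i\log p\le(1-\eta)nr_i$. Then $n$ channel uses, followed by one $T$-sum of size at most $(1+\eta)n(r+c)$, let the destination recover
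\[
m_i+\sum_{l\in T}m_{l,i},\qquad i=1,\dots,a .
\]
The error probability vanishes as $n\to\infty$, uniformly in the vectors held.
\end{lemma}

\begin{IEEEproof}
\emph{Integer combinations.} Let $F=\Gamma_T^{-1/2}H_{T,T^c}$ and $g=\frac12\log\det(I+F^\top F)$. The covariance of $\X_{T^c}$ is at most $aI$, so $\Rcut\le g+\frac a2\log a$.

Apply Minkowski's second theorem \cite{Cas} to the quadratic form $\alpha^\top(I+F^\top F)^{-1}\alpha$ on $\mathbb Z^a$. Its successive minima $\sigma_1^2,\dots,\sigma_a^2$ are attained at linearly independent integer vectors $\alpha_1,\dots,\alpha_a$, and $\prod_j\sigma_j\le a^{a/2}e^{-g}$. The unit vectors show that every $\sigma_j\le1$. Thus
\begin{equation}\label{eq:Lambda}
\Lambda:=\sum_j\log(1/\sigma_j)\ge\Rcut-a\log a .
\end{equation}
The vector $u_j=F(I+F^\top F)^{-1}\alpha_j$ satisfies $\|u_j\|^2+\|F^\top u_j-\alpha_j\|^2=\sigma_j^2$. Let $L_j=\lceil\sqrt{|T|}/\sigma_j\rceil$. We take $p$ larger than every $|T|L_j$ and than $|\det(\alpha_1,\dots,\alpha_a)|$. In particular $p\sigma_j\ge1$.

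\emph{Transmission.} Encode $m_i$ and all the $m_{l,i}$ with the same uniformly random linear map $\F_p^{\ell_i}\to\F_p^n$. At a given time, let $x\in\F_p^a$ collect the current code symbols of $m_1,\dots,m_a$. Let $x_l$ collect those of $m_{l,1},\dots,m_{l,a}$, and put $\bar x=x+\sum_lx_l$.

The nodes in $T$ are silent. Antenna $i$ sends $\X_i=(x_i/p+\rv D_i)\bmod1\in[-\frac12,\frac12)$, where $\rv D_i$ is a fresh uniform dither. So $\X$ is uniform on the cube for every $x$, and
\[
u_j^\top\Gamma_T^{-1/2}\Y_T=\alpha_j^\top\X+\rv e_j,\qquad
\rv e_j=(F^\top u_j-\alpha_j)^\top\X+u_j^\top\Gamma_T^{-1/2}\rv N_T,\qquad \E\rv e_j^2\le\sigma_j^2 .
\]
The left side is a sum $\sum_{l\in T}\rv y_{l,j}$, where node $l$ knows $\rv y_{l,j}$. Node $l$ applies a dithered quantizer of step $1/L_j$ to $\rv y_{l,j}+\alpha_j^\top x_l/p$. It keeps the index modulo $L_j$, as a number in $\{0,\dots,L_j-1\}$.

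\emph{The $T$-sum.} Add these numbers over $l\in T$, as integers. The resulting array, indexed by $j$ and time, has at most $\prod_j(|T|L_j)^n$ possible values, and they are distinct modulo $p$. Each node submits the image of its own array under a common random linear map. The $T$-sum then identifies the summed array with vanishing error probability, provided that its size per channel use exceeds
\begin{equation}\label{eq:size}
\sum_j\log(|T|L_j)\le\Lambda+a\log(2|T|^{3/2}).
\end{equation}

\emph{Decoding.} After removing all dithers, the destination has $\alpha_j^\top\bar x/p+\rv e_j'$ modulo $1$. Here $\rv e'_j$ is $\rv e_j$ plus $|T|$ independent quantization errors, so $\E\rv e_j'^2\le\frac{13}{12}\sigma_j^2$. The vector $\rv e'$ is i.i.d.\ over time, and its law does not depend on the vectors held.

Multiplying by $p$ and rounding gives $\alpha_j^\top\bar x+\operatorname{round}(p\rv e_j')$ in $\F_p$. By \eqref{eq:int} and $p\sigma_j\ge1$,
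\[
H(\operatorname{round}(p\rv e'_j))\le\tfrac12\log\Bigl(2\pi e\Bigl[\bigl(\sqrt{13/12}\,p\sigma_j+\tfrac12\bigr)^2+\tfrac1{12}\Bigr]\Bigr)\le\log(7p\sigma_j).
\]
Inverting the matrix of the $\alpha_j$ over $\F_p$ yields $\bar x+\rv E$, where the noise $\rv E\in\F_p^a$ is memoryless and $H(\rv E)\le a\log(7p)-\Lambda$.

Set $r_i=\log p-H(\rv E_i|\rv E_{<i})$. Then $r\ge\Lambda-a\log7$. By \eqref{eq:Lambda}, $r\ge R'$. Since $|T|\le K+1\le A$, the right side of \eqref{eq:size} is at most $r+c$.

By linearity, the $i$th coordinate sequence of $\bar x$ is the codeword of $m_i+\sum_lm_{l,i}$. The destination decodes these codewords in order. At stage $i$ it knows the noise sequences $\bv E_{<i}$, and a random linear code achieves every rate below $\log p-H(\rv E_i|\rv E_{<i})$ on this additive channel. If $r_i=0$, there is nothing to decode.
\end{IEEEproof}

Fix one prime $p$ that serves all cuts. We may assume $R'>0$, since otherwise the claimed bound is negative. Put $\lambda=1+c/R'$ and $\theta_t=(1+\lambda+\dots+\lambda^{t-1})/R'$, with $\theta_0=0$. We prove the following statement by induction on $t$.

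\begin{quote}
Let $T$ contain the destination and omit at most $t$ nodes, and let $\eta>0$. A message of $N$ nats can be sent from the source to the destination by at most $(1+\eta)\theta_tN$ channel uses, followed by one $T$-sum of size at most $(1+\eta)\lambda^tN$. The error probability vanishes as $N\to\infty$.
\end{quote}

If $T$ contains the source, the source submits its message and the other nodes submit zero. This covers $t=0$.

Otherwise $T$ is a cut. Take the $r_i$ from Lemma~\ref{lem:step}, and split the message into parts of $Nr_i/r$ nats. For part $i$, use the protocol for $T\cup\{\text{owner of antenna }i\}$ given by the induction hypothesis, with a small $\eta'$. Run the channel phases of these protocols one after another, and postpone their final sums. This takes at most $(1+\eta')\theta_{t-1}N$ channel uses.

The postponed sums have sizes at most $(1+\eta')\lambda^{t-1}Nr_i/r$, and they have exactly the form treated in Lemma~\ref{lem:step}. With fresh randomness, that lemma supplies all of them at once in
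\[
n=\Bigl\lceil\frac{1+\eta'}{1-\eta'}\cdot\frac{\lambda^{t-1}N}{r}\Bigr\rceil
\]
channel uses, followed by a $T$-sum of size at most $(1+\eta')n(r+c)$. We have $r\ge R'$, $(r+c)/r\le\lambda$ and $\theta_t=\theta_{t-1}+\lambda^{t-1}/R'$. So the statement holds for $t$ once $\eta'$ is small enough.

Finally, let $T$ be the destination alone and $t=K+1$. The last sum is now free. Fix a value of the common randomness with small average error probability. All inputs have modulus at most $\frac12$, so the power constraints hold. Using $\lambda^{-K}\ge1-Kc/R'$,
\[
\Rcap\ge\frac1{\theta_{K+1}}\ge\frac{R'}{(K+1)\lambda^K}\ge\frac{R'-Kc}{K+1}\ge\frac{\Rcut}{K+1}-c .
\]
Since $c\le2A\log(4A)$, the theorem follows. \hfill$\blacksquare$

\section{Concluding Remarks}

We have determined the guaranteed value of the multiterminal compound Gaussian bottleneck to within $\gamma_K'$ nats. In the worst case, the total link capacity needed by separate relays grows quadratically in their number. The same converse shows that correlated noises can cost a factor of order $K$ against the cut-set bound, and Theorem~\ref{thm:net} shows that no topology costs more in order, up to an additive term.

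These are worst-case results. The covariance \eqref{eq:cov} is extremely ill-conditioned, and we do not determine $R(\Sigma,C_0,C)$ for a general given $\Sigma$. Lemma~\ref{lem:main} holds for every covariance, and it may help to find the loss under a bound on the condition number. It also remains open whether the term $\frac12\log K$ in Theorem~\ref{thm:comib} is necessary, and where between $(K+3)/4$ and $K+1$ the best factor in Theorem~\ref{thm:net} lies.

\appendix

\subsection{Proof of Proposition~\ref{prop:coop}}

Let $\W=\Sigma^{-1/2}\Y$. Its coordinates are independent, so $\sum_iI(\bv W_i;\Z|\Omega)\le I(\bY;\Z|\Omega)\le nK\bar C$. Choose $i$ with $I(\bv W_i;\Z|\Omega)\le n\bar C$. Let $\X_1=\rho_0\W_i+\sqrt{1-\rho_0^2}\,\rv G$ with $\rho_0^2=1-e^{-2C_0}$, and let the other coordinates of $\X$ be independent of everything else. Lemma~\ref{lem:std}(i) gives $I(\bX;\Z|\Omega)\le n\varphi(C_0,\bar C)$.

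Conversely, add white Gaussian noise of variance $(e^{2\bar C}-1)^{-1}$ to $\W$. This uses rate $\bar C$ per coordinate, and it achieves $\varphi(C_0,\bar C)$ by Lemma~\ref{lem:std}(ii). For diagonal $\Sigma$ it acts on each $\Y_k$ separately. \hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prop:gauss}}

Let $\Y_1=\rv S+\rv U$ and $\Y_2=\rv S-\rv U$, where $\rv S$ and $\rv U$ are independent Gaussians with variances $1-\delta/2$ and $\delta/2$, and $0<\delta<1$. Let the other observations be independent of these. Let $\X$ depend on $\Y$ only through $\rv U$, with $I(\X;\Y)=C_0$.

If \eqref{eq:cf} is positive for this channel, then
\[
I(\Y;\Z|\Omega)=I(\X;\Z|\Omega)+I(\Y;\Z|\X,\Omega)\le c_*:=C_0+C([K]).
\]
With $s=\max\{s_1,s_2\}$, this gives $\E[\frac12\log(1+s)]\le c_*$. Hence $\Pr(s>\delta^{-1/2})\le4c_*/\log(1/\delta)$. For fixed gains we have both $I(\X;\Z)\le C_0$ and $I(\X;\Z)\le I(\rv U;\Z|\rv S)\le\delta s/2$. Therefore
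\[
I(\X;\Z|\Omega)\le\frac{\sqrt\delta}2+\frac{4c_*C_0}{\log(1/\delta)},
\]
which tends to zero with $\delta$. The value zero is attained by zero gains. \hfill$\blacksquare$

\end{document}
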